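\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\def\S{\mathcal{S}}
\def\V{\mathcal{V}}
\def\LP{\mathrm{LP}}
\def\conv{\mathop{\rm conv}}

\begin{document}
\title{LP-Consistency with Few Inequalities Can Require Doubly Exponential Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{LP-Consistency with Few Inequalities}
\institute{}
\maketitle

\begin{abstract}
A 0--1 constraint set is LP-consistent if every partial assignment that leaves its linear programming (LP) relaxation feasible extends to a 0--1 solution. Davarnia and Hooker introduced this property and observed that it can be achieved with fewer inequalities than the integer hull requires. We study the price of that saving, for formulations with integer coefficients and no auxiliary variables. We construct explicit sets in $n$ variables that have an LP-consistent formulation with $2m+1$ inequalities, although for $m\geq 4$ every such formulation with $t\leq n/280$ inequalities contains one that takes at least $(n/280t)^{m/2-1}$ bits to write down. For $2m+1\leq t\leq n/280$, coefficients of $O((n/t)^{m+1}\log n)$ bits suffice. The lower bound also holds for sequential LP-consistency in a specified branching order. It follows that insisting on coefficients of polynomial length can multiply the number of inequalities by nearly $n/\log n$, whereas a factor of $n$ is always enough. We also give sets for which two inequalities achieve LP-consistency, but only with coefficients of magnitude $2^{2^{\Omega(n)}}$.
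\end{abstract}

\section{Introduction}

Davarnia and Hooker \cite{DH} call a 0--1 constraint set {\em LP-consistent} if its linear programming (LP) relaxation detects every partial assignment that has no feasible completion. A search that consults the relaxation before fixing a variable then never has to backtrack. A description of the integer hull has this property, and much of the appeal of the concept is that less can suffice. In one of their examples, two facet-defining inequalities are replaced by their sum, and LP-consistency survives. They also define a weaker, sequential form of LP-consistency for a given branching order. Cutting plane methods for achieving partial consistency are developed further in \cite{DRH}.

We ask how far this economy can be pushed. Suppose that a set of 0--1 points has an LP-consistent formulation with few inequalities. Does it have one with about as few inequalities that can actually be written down? Throughout, we work in the original variables and do not count the bounds $0\leq z_j\leq 1$.

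For the neighboring concepts, the answer is yes. Every linear inequality in $n$ binary variables has the same 0--1 solutions as one whose coefficients have $O(n\log n)$ bits \cite{MTT}. Ordinary formulations therefore never need longer coefficients, and neither do formulations that are consistent in the sense of constraint programming. The same length suffices for the integer hull \cite{Zie}. These bounds are tight \cite{AV,Has,Zie}, and Hojny \cite{Hoj} has shown that strong formulations can require exponentially large coefficients. All of these lower bounds concern numbers of polynomial length. Other work bounds the number of constraints alone, both for ordinary formulations \cite{Jer,KW} and for clause sets in which unit resolution detects all inconsistent partial assignments \cite{KS}.

We show that for LP-consistency the answer is no. Our main result is a tradeoff between the number of inequalities and the length of their coefficients, for an explicit family of sets with $n$ variables arranged in $m$ layers. These sets have LP-consistent formulations with $2m+1$ inequalities. If $t\geq 2m+1$ inequalities are allowed, and $m$ and $n/t$ both grow, then the least possible coefficient length is
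\[
(n/t)^{(1\pm o(1))m}
\]
bits, up to a factor $O(\log n)$. The same is true of sequential LP-consistency for a specified branching order. To our knowledge, no superpolynomial lower bound on coefficient length was known for either property.

The two ends of the tradeoff are of particular interest. When $m$ is proportional to $n$, we find that coming within any prescribed constant factor of the minimum number of inequalities can require coefficients with $2^{\Omega(n)}$ bits. When $m$ grows slightly faster than $\log n$, we find that a nearly logarithmic number of inequalities suffices, while $\Omega(n)$ are needed if coefficients must have polynomial length. This is close to the largest possible gap, since Carath\'eodory's theorem shows that short coefficients never cost more than a factor $n$.

The source of the growth is that LP-consistency couples different inequalities. If two inequalities jointly exclude a line segment, then a $2\times 2$ determinant formed from their values must have a certain sign. Sign conditions on determinants are known to force doubly exponential numbers in realizations of point configurations \cite{GPS}. The difficulty here is that a formulation may use many extra inequalities of any form, and it may use different ones for different segments. We use Helly's theorem to show that a single inequality must take part in two consecutive determinants, which allows the growth to pass from one layer to the next.

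We start with definitions and the general upper bound. We then introduce the layered sets, show how to achieve LP-consistency for them by aggregating constraints, and prove the lower bound. A final construction shows that doubly exponential coefficients can be unavoidable in a formulation with just two inequalities.

\section{LP-Consistency and Coefficient Length}

Let $F\subseteq\{0,1\}^n$ be nonempty. A {\em formulation} of $F$ is a constraint set $\S$ that consists of $z\in\{0,1\}^n$ and finitely many inequalities $f(z)\geq 0$, and whose set of solutions is $F$. Each $f$ is an affine function with integer coefficients and is called a {\em row}. A row {\em cuts off} a point $c$ if $f(c)<0$. The relaxation $\S_{\LP}$ replaces $z\in\{0,1\}^n$ with $z\in[0,1]^n$.

Let $\|f\|_1$ be the sum of the absolute values of the coefficients of $f$, including the constant term. The {\em length} of $\S$ is
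\[
L(\S)=\max_f\ \log_2\|f\|_1 ,
\]
where $f$ ranges over the rows. Thus some row takes at least $L(\S)$ bits to write down, and the largest coefficient has $L(\S)\pm O(\log n)$ bits. Table~\ref{ta:symbols} collects the main notation.

\begin{table}[t]
\centering
\caption{Notation.}\label{ta:symbols}
\begin{tabular}{l@{\hspace{3ex}}l}
\hline
$n$, $t$ & number of variables, bound on the number of rows\\
$\S_{\LP}$ & LP relaxation of formulation $\S$\\
$L(\S)$ & length of $\S$\\
$F(m,N)$ & layered set with layers $1,\ldots,m$ and columns $0,\ldots,N$\\
$X_{ij}$, $Y_{ij}$ & sums of the three $x$- or $y$-variables in layer $i$ and column $j$\\
$v$, $w$ & selections of one column in each layer\\
$y(v)$ & assignment to the $y$-variables determined by $v$\\
$c_i(v)$ & extension of $y(v)$ whose $x$-variables follow $v$ up to layer $i$\\
\hline
\end{tabular}
\end{table}

A {\em partial assignment} fixes some of the variables to 0 or 1. It is {\em consistent with} a constraint set if that set has a solution that agrees with it. The following concepts are from \cite{DH}.

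\begin{definition}
A formulation $\S$ is {\em LP-consistent} if every partial assignment consistent with $\S_{\LP}$ is consistent with $\S$. Given an order of the variables, $\S$ is {\em sequentially LP $k$-consistent} if every assignment to the first $k-1$ variables that is consistent with $\S_{\LP}$ extends to an assignment to the first $k$ variables that is consistent with $\S_{\LP}$.
\end{definition}

We say that $\S$ is {\em sequentially LP-consistent} if it is sequentially LP $k$-consistent for $k=1,\ldots,n$. Equivalently, every assignment to an initial segment of the variables that is consistent with $\S_{\LP}$ is consistent with $\S$. An LP-consistent formulation has this property for every order.

\begin{example}\label{ex:one}
A formulation with one row is LP-consistent, because the row attains its maximum over any face of the unit cube at a vertex. In particular, this holds for
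\[
z_1+\cdots+z_{n-1}+(n-1)z_n\leq n-1 ,
\]
which is the sum of the $n-1$ facet-defining inequalities $z_j+z_n\leq 1$. The case $n=3$ is the example from \cite{DH} mentioned above.
\end{example}

A standard argument shows that the saving over facet-defining inequalities is never much greater than in this example.

\begin{proposition}\label{prop:caratheodory}
If $F$ has an LP-consistent formulation with $t$ rows, then it has one with at most $nt$ rows and length $O(n\log n)$.
\end{proposition}

\begin{proof}
By Cramer's rule and Hadamard's inequality, $\conv(F)$ is described by a system of inequalities of length $O(n\log n)$, where equations are written as pairs of inequalities. Minimize a given row $f$ over this system. The minimum is nonnegative, and by Carath\'eodory's theorem some optimal dual solution has at most $n$ nonzero multipliers. Hence $f\geq 0$ is implied by at most $n$ inequalities of the system. Replacing each row in this way gives a relaxation that contains $F$ and is contained in the original relaxation. The result is therefore an LP-consistent formulation of $F$. \qed
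\end{proof}

One might hope to avoid the factor $n$ by replacing each row with a short row that has the same 0--1 solutions. This can destroy LP-consistency.

\begin{example}
Consider the inequalities $3z_2\geq z_1$ and $Mz_2\leq 1$, where $M\geq 2$ is an integer. Their 0--1 solutions do not depend on $M$, and only $(0,0)$ satisfies both. Yet $z_1=1$ is consistent with the relaxation when $M\leq 3$. The formulation is LP-consistent exactly when $M\geq 4$.
\end{example}

The coupling in this example has the following general form.

\begin{proposition}\label{prop:segment}
Let $f,g$ be affine functions with $f(c)<0\leq f(c')$ and $g(c')<0\leq g(c)$. If no point of the segment $[c,c']$ satisfies both $f\geq 0$ and $g\geq 0$, then
\[
|f(c)|\,|g(c')|>f(c')\,g(c).
\]
\end{proposition}

\begin{proof}
The function $f$ vanishes at the point $\bigl(f(c')c+|f(c)|c'\bigr)/\bigl(f(c')+|f(c)|\bigr)$ of the segment. So $g$ is negative there, which is the stated inequality. \qed
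\end{proof}

\section{A Layered Constraint Set}

Fix positive integers $m$ and $N$. For each {\em layer} $i\in\{1,\ldots,m\}$ and {\em column} $j\in\{0,\ldots,N\}$, we introduce a {\em triple} of binary variables $x_{ij1},x_{ij2},x_{ij3}$ and another triple $y_{ij1},y_{ij2},y_{ij3}$. There are $n=6m(N+1)$ variables in all. Let $X_{ij}$ and $Y_{ij}$ be the sums of the two triples, let $X_i=\sum_jX_{ij}$, and put $X_{m+1}=0$.

\begin{definition}
The set $F(m,N)$ consists of the 0--1 solutions of
\begin{align}
X_1&\geq 1, \label{eq:start}\\
\alpha_{ij}:=3\sum_{l\leq j}Y_{il}-X_{ij}&\geq 0\quad\text{for all }i,j, \label{eq:alpha}\\
\beta_{ij}:=3\sum_{l>j}Y_{il}+3X_{i+1}-X_{ij}&\geq 0\quad\text{for all }i,j. \label{eq:beta}
\end{align}
\end{definition}

Feasibility of a 0--1 point depends only on which triples are nonzero. The first layer must contain a nonzero $x$-triple. A nonzero $x$-triple in column $j$ needs a nonzero $y$-triple of its own layer in a column $l\leq j$. It also needs either such a $y$-triple in a column $l>j$, or a nonzero $x$-triple in the next layer.

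\begin{example}\label{ex:ordinary}
The set $F(m,N)$ has a formulation with $2m+1$ rows and length $O(N)$. It consists of (\ref{eq:start}) and
\[
\sum_j 11^{N-j}\alpha_{ij}\geq 0,\qquad \sum_j 11^{j}\beta_{ij}\geq 0\qquad (i=1,\ldots,m).
\]
Indeed, if a 0--1 point has $\beta_{ij}\leq -1$, then $\beta_{il}\leq 0$ for $l>j$ and $\beta_{il}\leq 9(j-l)$ for $l<j$. Since $9\sum_{e\geq 1}e\,11^{-e}=0.99$, the point violates the second inequality. The argument for $\alpha_{ij}$ is symmetric.
\end{example}

The partial assignments that are hard to detect are easy to describe. A {\em selection} is a tuple $v\in\{0,\ldots,N\}^m$. Let $y(v)$ be the assignment to the $y$-variables in which $y_{ija}=1$ exactly when $j=v_i$.

\begin{proposition}\label{prop:dead}
No assignment $y(v)$ extends to a point of $F(m,N)$.
\end{proposition}

\begin{proof}
Suppose that one does. By (\ref{eq:start}), there is a largest $i$ with $X_i>0$. Choose $j$ with $X_{ij}>0$. Then (\ref{eq:alpha}) gives $v_i\leq j$, while (\ref{eq:beta}) gives $v_i>j$. \qed
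\end{proof}

Let $c_i(v)$ be the extension of $y(v)$ in which $x_{rja}=1$ exactly when $r\leq i$ and $j=v_r$. These points are all infeasible, but certain averages of them lie in the integer hull. Such averages are the usual means of showing that one inequality cannot cut off two given points \cite{Jer,KW}. We will also use them to compare the amounts by which points are cut off.

\begin{proposition}\label{prop:average}
Let $f$ be an affine function that is nonnegative on $F(m,N)$. Let $h<i$ be layers, and let $v,w$ be selections with $v_i<w_i$. Then
\begin{align}
2f(c_i(v))+f(c_h(w))&\geq 0, \label{eq:A}\\
f(c_i(v))+f(c_h(v))+f(c_h(w))&\geq 0. \label{eq:B}
\end{align}
In particular, $f$ does not cut off both $c_i(v)$ and $c_h(w)$.
\end{proposition}

\begin{proof}
Each left-hand side is the sum of the values of $f$ at three points, counted with multiplicity. Let $\sigma$ be the sum of these points. It suffices to write $\sigma$ as a sum of three points of $F(m,N)$.

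On any triple, the three coordinates of $\sigma$ have a common value $\mu\in\{0,1,2,3\}$. For $b=1,2,3$, define a 0--1 point $p^b$ by setting the $a$th variable of the triple to 1 exactly when $((a-b)\bmod 3)<\mu$. Then $p^1+p^2+p^3=\sigma$, and each $p^b$ has the same nonzero triples as $\sigma$.

In both cases, the nonzero $y$-triples are those in positions $(r,v_r)$ and $(r,w_r)$ for all $r$. The nonzero $x$-triples are those in positions $(r,v_r)$ for $r\leq i$ and $(r,w_r)$ for $r\leq h$. Thus $p^b$ satisfies (\ref{eq:start}) and (\ref{eq:alpha}). It satisfies (\ref{eq:beta}) in each layer $r<i$ because $X_{r+1}>0$. The only other nonzero $x$-triple is in position $(i,v_i)$, where (\ref{eq:beta}) holds because $w_i>v_i$. \qed
\end{proof}

\section{Achieving LP-Consistency by Aggregation}

Constraints (\ref{eq:start})--(\ref{eq:beta}) are logically equivalent to clauses with at most one negative literal. Infeasibility of such clauses is detected by unit resolution, which their LP relaxation simulates \cite{BJL}. We reduce the number of rows by taking weighted sums, a classical form of aggregation (see \cite{CH} for the general problem). Each step of the simulation then incurs an error, which later steps amplify. Sufficiently large weights keep the error below 1.

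\begin{proposition}\label{prop:upper}
For every integer $d$ with $1\leq d\leq N+1$, the set $F(m,N)$ has an LP-consistent formulation with $2m\lceil (N+1)/d\rceil+1$ rows and length at most $(d+1)^{m+1}\log_2(13n^2)$.
\end{proposition}

\begin{proof}
Let $M_1=13n^2$, and let $M_{i+1}=M_i^{d+1}$ for $i=1,\ldots,m$. Divide the columns into $\lceil(N+1)/d\rceil$ intervals of at most $d$ columns each. The formulation consists of (\ref{eq:start}) and, for each layer $i$ and interval $\{j_0,\ldots,j_1\}$, the two inequalities
\begin{equation}
\sum_{j=j_0}^{j_1}M_{m+1}^{\,j_1-j}\,\alpha_{ij}\geq 0,\qquad
\sum_{j=j_0}^{j_1}M_i^{\,j-j_0}\,\beta_{ij}\geq 0. \label{eq:aggregate}
\end{equation}
These are valid for $F(m,N)$. Since $\|\alpha_{ij}\|_1,\|\beta_{ij}\|_1\leq 3n$, each row has norm at most $3nd\,M_{m+1}^{d-1}\leq M_{m+1}^d$. This gives the bound on the length.

Consider a partial assignment and a solution $z$ of the relaxation that agrees with it. We will extend the assignment to a point of $F(m,N)$. This proves LP-consistency, and when applied to complete assignments, it also proves that we have a formulation of $F(m,N)$.

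The $y$-variables have nonnegative coefficients in every row. We may therefore assume that all unassigned $y$-variables equal 1 in $z$, so that the $y$-part of $z$ is binary. Declare layer $m+1$ to be {\em closed}. For $i=m,\ldots,1$, call the $x$-triple $(i,j)$ {\em barred} if
\begin{enumerate}
\item[(a)] $\sum_{l\leq j}Y_{il}=0$, or
\item[(b)] $\sum_{l>j}Y_{il}=0$ and layer $i+1$ is closed.
\end{enumerate}
Call layer $i$ {\em closed} if each of its $x$-variables is assigned 0 or lies in a barred triple. We claim that at $z$,
\begin{equation}
X_{ij}\leq \frac{12n}{M_i}\ \text{ if $(i,j)$ is barred},\qquad
X_i\leq\frac{12n^2}{M_i}\ \text{ if layer $i$ is closed}. \label{eq:error}
\end{equation}
The second bound holds for $i=m+1$, and for $i\leq m$ it follows from the first. We prove the first by downward induction on $i$, using the interval that contains $j$.

In case (a), we have $\alpha_{ij}=-X_{ij}$, and $\alpha_{il}\leq 0$ for $l<j$. The first inequality of (\ref{eq:aggregate}) gives
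\[
X_{ij}\leq 3n\sum_{e\geq 1}M_{m+1}^{-e}\leq \frac{6n}{M_{m+1}}\leq\frac{12n}{M_i}.
\]
In case (b), we have $\beta_{il}=3X_{i+1}-X_{il}$ for $l\geq j$. The second inequality of (\ref{eq:aggregate}) and the induction hypothesis give
\[
X_{ij}\leq 3n\sum_{e\geq 1}M_i^{-e}+3X_{i+1}\sum_{e=0}^{d-1}M_i^{e}
\leq\frac{6n}{M_i}+6M_i^{d-1}\,\frac{12n^2}{M_i^{d+1}}\leq\frac{12n}{M_i}.
\]
This proves (\ref{eq:error}).

Both bounds in (\ref{eq:error}) are less than 1. So no variable in a barred triple is assigned 1, and by (\ref{eq:start}), layer 1 is not closed. Keep the $y$-part of $z$, and set each unassigned $x$-variable to 0 if its triple is barred and to 1 otherwise. Every barred triple is now zero, and every layer that is not closed has $X_i\geq 1$. Hence (\ref{eq:start}) holds. A nonzero $x$-triple satisfies neither (a) nor (b), and so (\ref{eq:alpha}) and (\ref{eq:beta}) hold as well. \qed
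\end{proof}

\section{The Cost of Few Inequalities}

Taking $d=N+1$ achieves LP-consistency with as few rows as in Example~\ref{ex:ordinary}, but at a length of roughly $N^m$. We now show that growth of this kind cannot be avoided, whatever valid inequalities are used. We need only assume that the relaxation detects the assignments of Proposition~\ref{prop:dead}.

\begin{proposition}\label{prop:lower}
Let $\S$ be a formulation of $F(m,N)$ with at most $t$ rows, such that no assignment $y(v)$ is consistent with $\S_{\LP}$. If $D$ is a positive integer with $m-\lfloor 10Dt/N\rfloor\geq 2$, then
\[
L(\S)\geq D^{\,m-1-\lfloor 10Dt/N\rfloor}.
\]
\end{proposition}

\begin{proof}
Let $\theta=N/(10D)$. We first find many layers that are each served by at most $\theta$ rows. We then associate one row with each such layer, depending on the selection, and discard the selections whose rows are not reused often enough. For the selections that remain, a certain ratio is raised to the power $D$ from each layer to the next.

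\medskip\noindent{\em Step 1: Choosing layers.}
Say that a row {\em serves} layer $i$ if it cuts off $c_i(v)$ for some selection $v$ with $v_i<N$. Visit the layers in the order $i=m,\ldots,1$, starting with all rows unmarked. Let $R_i$ be the set of currently unmarked rows that serve layer $i$. If $|R_i|>\theta$, {\em freeze} layer $i$ and mark the rows in $R_i$. No row is marked twice, and so at most $\lfloor t/\theta\rfloor$ layers are frozen. Let $i_1<\cdots<i_q$ be the other layers. Then
\[
q\geq m-\lfloor 10Dt/N\rfloor\geq 2 .
\]
We abbreviate $v[r]=v_{i_r}$ and $c^r(v)=c_{i_r}(v)$.

For $f\in R_{i_r}$, let $\lambda(f,r)$ be the least value of $v[r]$ over all selections $v$ for which $f$ cuts off $c^r(v)$. Put
\[
V_r=\{0,\ldots,N-1\}\setminus\{\lambda(f,r)\;|\;f\in R_{i_r}\},
\]
so that $|V_r|\geq N-\theta\geq 9N/10$. Let $\V_0$ be the set of selections $v$ with $v_i=N$ in every frozen layer and $v[r]\in V_r$ for $r=1,\ldots,q$.

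Suppose that $v\in\V_0$ and that a row $f$ cuts off $c^r(v)$. We claim that
\begin{equation}
f\in R_{i_r},\ \text{ and $f$ cuts off none of }c^1(v),\ldots,c^{r-1}(v). \label{eq:private}
\end{equation}
The row $f$ serves layer $i_r$ because $v[r]<N$. If it had been marked at a frozen layer $i>i_r$, it would also cut off a point $c_i(v')$ with $v'_i<N=v_i$, contrary to Proposition~\ref{prop:average}. Thus $f\in R_{i_r}$. Since $v[r]\in V_r$, we have $\lambda(f,r)<v[r]$. So $f$ cuts off a point $c^r(v')$ with $v'[r]<v[r]$, and Proposition~\ref{prop:average} yields the rest of (\ref{eq:private}).

\medskip\noindent{\em Step 2: One row for each layer.}
Fix $v\in\V_0$, and let $\Delta$ be the simplex of dimension $q-1$ with vertices $c^1(v),\ldots,c^q(v)$. Every point of $\Delta$ lies in the unit cube and agrees with $y(v)$. The convex sets $\Delta\cap\{f\geq 0\}$, where $f$ ranges over the rows, therefore have no common point. By Helly's theorem, there is a collection of at most $q$ rows that together cut off all of $\Delta$.

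By (\ref{eq:private}), no row cuts off two vertices of $\Delta$. The collection therefore consists of exactly $q$ rows $f^1_v,\ldots,f^q_v$, where $f^r_v\in R_{i_r}$ is negative at $c^r(v)$ and nonnegative at the other vertices. Fix one such collection for each $v\in\V_0$, and define
\[
u_r(v)=-f^r_v(c^r(v)),\qquad b_r(v)=f^r_v(c^{r+1}(v)),\qquad s_r(v)=f^r_v(c^{r-1}(v)),
\]
whenever the indices are in range. Thus $u_r(v)>0$ and $b_r(v),s_r(v)\geq 0$. On the edge from $c^{r-1}(v)$ to $c^r(v)$, all rows of the collection other than $f^{r-1}_v$ and $f^r_v$ are nonnegative. These two rows must cut off the whole edge, and Proposition~\ref{prop:segment} gives
\begin{equation}
u_r(v)>\frac{b_{r-1}(v)}{u_{r-1}(v)}\;s_r(v)\qquad(r=2,\ldots,q). \label{eq:link}
\end{equation}

\medskip\noindent{\em Step 3: Discarding selections.}
We define sets $\V_0\supseteq\V_1\supseteq\cdots\supseteq\V_{q-1}$. Given $\V_{r-1}$ with $1\leq r\leq q-1$, and given $f\in R_{i_r}$, let
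\[
T_{r,f}=\{(v[r],v[r+1])\;|\;v\in\V_{r-1},\ f^r_v=f\}.
\]
Call $(j,j')\in T_{r,f}$ {\em late for $f$} if $T_{r,f}$ contains fewer than $D$ pairs $(j+e,j'+e)$ with $e\geq 1$. Each of the $2N-1$ diagonals of $\{0,\ldots,N-1\}^2$ contains at most $D$ pairs that are late for $f$. So the set $E_r$ of pairs that are late for some $f\in R_{i_r}$ satisfies
\[
|E_r|\leq 2ND\theta=N^2/5 .
\]
Let $\V_r=\{v\in\V_{r-1}\;|\;(v[r],v[r+1])\notin E_r\}$.

We show that $v[q]$ takes at least $N/2$ values on $\V_{q-1}$. Let $P_1=V_1$, and let $P_{r+1}$ be the set of $j'\in V_{r+1}$ such that $(j,j')\notin E_r$ for some $j\in P_r$. Suppose $|P_r|\geq N/2$, as is true for $r=1$. Each element of $V_{r+1}\setminus P_{r+1}$ is then the second entry of at least $N/2$ pairs in $E_r$, and so there are at most $2N/5$ such elements. Hence $|P_{r+1}|\geq 9N/10-2N/5=N/2$. It follows that $|P_q|\geq N/2$. Tracing any $j\in P_q$ back through $P_{q-1},\ldots,P_1$ produces a selection $v\in\V_0$ with $v[q]=j$ that avoids every $E_r$. This selection belongs to $\V_{q-1}$.

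\medskip\noindent{\em Step 4: Growth.}
Let $\rho_1=1$ and $\rho_r=(2\rho_{r-1})^D$ for $r\geq 2$. We prove the following statements in the order $(\mathrm{I}_1),(\mathrm{II}_2),(\mathrm{I}_2),\ldots,(\mathrm{I}_{q-1}),(\mathrm{II}_q)$.
\begin{description}
\item[$(\mathrm{I}_r)$] Every $v\in\V_r$ satisfies $b_r(v)\geq\rho_r\,u_r(v)$.
\item[$(\mathrm{II}_r)$] If $v^0,\ldots,v^D\in\V_{r-1}$ satisfy $v^0[r]<\cdots<v^D[r]$ and $f^r_{v^0}=\cdots=f^r_{v^D}$, then $u_r(v^D)\geq\rho_r\,u_r(v^0)$.
\end{description}

To prove $(\mathrm{II}_r)$, apply (\ref{eq:A}) to the common row, with layers $i_{r-1}<i_r$ and selections $v=v^{e-1}$, $w=v^e$. This gives $s_r(v^e)\geq 2u_r(v^{e-1})$. By (\ref{eq:link}) and $(\mathrm{I}_{r-1})$,
\[
u_r(v^e)>\rho_{r-1}\,s_r(v^e)\geq 2\rho_{r-1}\,u_r(v^{e-1})\qquad(e=1,\ldots,D).
\]
These $D$ inequalities together yield $(\mathrm{II}_r)$.

To prove $(\mathrm{I}_r)$, let $v\in\V_r$ and $f=f^r_v$. The pair $(v[r],v[r+1])$ belongs to $T_{r,f}$ and is not late for $f$. So there are selections $v=v^0,v^1,\ldots,v^D$ in $\V_{r-1}$, all with $f^r_{v^e}=f$, along which both $v^e[r]$ and $v^e[r+1]$ strictly increase. Apply (\ref{eq:B}) to $f$, with layers $i_r<i_{r+1}$ and $w=v^D$. We obtain
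\[
b_r(v)\geq u_r(v)+u_r(v^D).
\]
This proves $(\mathrm{I}_1)$ directly, and for $r\geq 2$ it proves $(\mathrm{I}_r)$ in view of $(\mathrm{II}_r)$.

Finally, $v[q]$ takes at least $N/2>D\theta$ values on $\V_{q-1}$, while there are at most $\theta$ possibilities for $f^q_v$. Some row $f$ is therefore shared by $D+1$ selections that satisfy the hypothesis of $(\mathrm{II}_q)$. Since $u_q(v^0)$ is a positive integer,
\[
\|f\|_1\geq u_q(v^D)\geq\rho_q .
\]
Thus $L(\S)\geq\log_2\rho_q=D+D^2+\cdots+D^{q-1}\geq D^{q-1}$, as required. \qed
\end{proof}

Integrality of the coefficients enters only in the last paragraph. If real coefficients are allowed, the proof shows that some row is violated at two 0--1 points by amounts whose ratio is at least $2^{D^{q-1}}$.

We can now state the tradeoff.

\begin{corollary}\label{cor:tradeoff}
Let $m\geq 4$, $N\geq 6$, $n=6m(N+1)$, and let $t\leq n/280$ be a positive integer.
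\begin{enumerate}
\item[(a)] Let $\S$ be a formulation of $F(m,N)$ with at most $t$ rows. Suppose that $\S$ is LP-consistent, or sequentially LP-consistent for an order in which the $y$-variables come first. Then
\[
L(\S)\geq\Bigl(\frac{n}{280\,t}\Bigr)^{m/2-1}.
\]
If $m$ and $n/t$ both tend to infinity, then $L(\S)\geq(n/t)^{(1-o(1))m}$.
\item[(b)] If $t\geq 2m+1$, then $F(m,N)$ has an LP-consistent formulation with at most $t$ rows and length at most $(n/t)^{m+1}\log_2(13n^2)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Under either hypothesis in (a), Proposition~\ref{prop:dead} shows that no $y(v)$ is consistent with $\S_{\LP}$. Since $N\geq 6$, we have $mN\geq n/7$. The integer $D=\lfloor mN/(20t)\rfloor$ therefore satisfies $D\geq n/(280t)\geq 1$ and $10Dt/N\leq m/2$. Proposition~\ref{prop:lower} gives the first bound. For the second, let $\varepsilon=1/\log_2(n/t)$ and $D=\lfloor\varepsilon mN/(10t)\rfloor$. Then $D=(n/t)^{1-o(1)}$, and the exponent in Proposition~\ref{prop:lower} is at least $(1-\varepsilon)m-1$.

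For (b), let $b=\lfloor(t-1)/(2m)\rfloor\geq 1$ and $d=\lceil(N+1)/b\rceil$. Proposition~\ref{prop:upper} gives a formulation with at most $2mb+1\leq t$ rows. Since $t\leq 4mb$, we have $d+1\leq 2n/(3t)+2\leq n/t$, which gives the bound on the length. \qed
\end{proof}

The next corollary records the two extreme cases. Its second part shows that the factor $n$ in Proposition~\ref{prop:caratheodory} is optimal up to slightly more than a factor $\log n$, even if any polynomial length is allowed.

\begin{corollary}\label{cor:extremes}
\begin{enumerate}
\item[(a)] For each positive integer $C$, there are sets in arbitrarily large dimension $n$ for which every LP-consistent formulation with at most $C$ times the minimum number of rows has length at least $2^{n/(3360C)-1}$.
\item[(b)] Consider a sequence of sets $F(m,N)$ with $N\geq 6$ and $m/\log n\to\infty$. Each has an LP-consistent formulation with $2m+1$ rows. For every constant $\kappa$ and all sufficiently large $n$, every LP-consistent formulation of length at most $n^{\kappa}$ has more than $n/560$ rows.
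\end{enumerate}
\end{corollary}

\begin{proof}
Proposition~\ref{prop:upper} with $d=N+1$ shows that $2m+1$ rows suffice. By Corollary~\ref{cor:tradeoff}(a), an LP-consistent formulation with at most $n/560$ rows has length at least $2^{m/2-1}$. This proves (b). For (a), take $N+1=280C$, so that $n=1680Cm$ and $C(2m+1)\leq n/560$. \qed
\end{proof}

\begin{example}
Let $m=\Theta(\log^2 n)$, and start from the formulation of Example~\ref{ex:ordinary}. It can be made LP-consistent by adding the $O(\log^2 n)$ cuts (\ref{eq:aggregate}) with $d=N+1$. Yet any procedure whose cuts have polynomial length must add $\Omega(n)$ of them, no matter how they are derived. The same is true if the goal is only sequential LP-consistency with the $y$-variables first.
\end{example}

\section{LP-Consistency with Two Inequalities}

For fixed $m$, the lengths in the previous section are polynomial in $n$. A formulation with one row is always LP-consistent (Example~\ref{ex:one}), and it can be given length $O(n\log n)$ \cite{MTT}. One might therefore expect that a bounded number of rows never requires more than polynomial length. This fails already for two rows.

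Let $K\geq 9$, and introduce $n=3K$ binary variables $p_j,x_j,y_j$ for $j=1,\ldots,K$. All congruences in this section are modulo 2. Let $A_1=K$ and $A_{j+1}=16A_j^2$. For $\pi=0,1$, define
\[
g_\pi=\sum_{j\equiv\pi}\bigl(A_jy_j-8A_j^2x_j\bigr)+\sum_{j\not\equiv\pi}\bigl(A_jx_j-p_j\bigr).
\]
Let $G(K)$ be the set of 0--1 points with $g_0\geq 0$ and $g_1\geq 0$.

Call the variable with coefficient $A_j$ in $g_\pi$ the {\em $\pi$-support of level $j$}. By induction on $j$,
\[
\sum_{l\leq j}A_l\leq 2A_j,\qquad K+\sum_{l<j}8A_l^2\leq A_j .
\]
It follows that a 0--1 point satisfies $g_\pi\geq 0$ if and only if both of the following hold:
\begin{enumerate}
\item[(i)] whenever $x_j=1$ and $j\equiv\pi$, some $\pi$-support of level greater than $j$ equals 1;
\item[(ii)] whenever $p_j=1$ and $j\not\equiv\pi$, some $\pi$-support equals 1.
\end{enumerate}

\begin{proposition}
The formulation of $G(K)$ with rows $g_0,g_1$ is LP-consistent.
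\end{proposition}

\begin{proof}
Suppose that a face of the unit cube meets the relaxation. Maximize $g_1$ over the intersection of this face with $\{g_0\geq 0\}$. An optimal vertex satisfies both rows and has at most one fractional coordinate. It suffices to round this coordinate feasibly. A fractional $p_j$ can be rounded down, and a fractional $y_j$ can be rounded up.

Suppose that $x_j=\tau$ is fractional, and let $\pi\equiv j$. Let $z^0$ and $z^1$ be the points obtained by rounding down and up. Then $g_\pi(z^0)\geq 8A_j^2\tau\geq 0$ and $g_{1-\pi}(z^1)\geq 0$. If $z^0$ is infeasible, then $g_{1-\pi}(z^0)\leq -1$, which implies $A_j\tau\geq 1$. Hence $g_\pi(z^0)\geq 8A_j$, and so some $\pi$-support of level greater than $j$ equals 1. Conditions (i) and (ii) for $g_\pi$ therefore continue to hold at $z^1$, and $z^1$ is feasible. \qed
\end{proof}

Let $\Phi_0=0,\Phi_1=1,\Phi_2=1,\ldots$ be the Fibonacci numbers.

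\begin{proposition}\label{prop:two}
Every LP-consistent formulation of $G(K)$ with at most two rows has length at least $\Phi_{K-8}$. In particular, it has a coefficient of magnitude $2^{2^{\Omega(n)}}$.
\end{proposition}

\begin{proof}
Let $c_j$ be the 0--1 point whose nonzero variables are $p_j,y_j$, and let $e_j$ be the one whose nonzero variables are $p_j,x_j,y_j$. Both are infeasible, and they are the endpoints of an edge of the unit cube. By LP-consistency, this edge misses the relaxation. On the other hand, (i) and (ii) show that the origin and the following 0--1 points are feasible:
\begin{align}
&c_j+c_l && (j\not\equiv l), \label{eq:t1}\\
&e_j+c_{j+2} && (1\leq j\leq K-2), \label{eq:t2}\\
&e_j+e_{j-1}+\textstyle\sum_{l\equiv j,\ l\neq j}c_l && (3\leq j\leq K-2), \label{eq:t3}\\
&c_j+e_{j-2}+\textstyle\sum_{l\not\equiv j}c_l && (3\leq j\leq K-2). \label{eq:t4}
\end{align}
If $z^1+\cdots+z^r$ is one of these sums, then every row $f$ satisfies
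\[
f(z^1)+\cdots+f(z^r)=f(z^1+\cdots+z^r)+(r-1)f(0)\geq 0 .
\]

By (\ref{eq:t1}), no row cuts off both $c_j$ and $c_l$ when $j\not\equiv l$. So there are exactly two rows, and they can be named $f_0,f_1$ in such a way that $f_\pi$ cuts off $c_j$ exactly when $j\not\equiv\pi$. We read the subscripts of $f$ modulo 2 and put $u_j=-f_{j+1}(c_j)>0$. After dividing each row by a positive integer, we may assume that
\[
\sum_{j\text{ odd}}u_j=\sum_{j\text{ even}}u_j=1 .
\]
This does not increase the norms of the rows, and we make no further use of integrality.

For $j\leq K-2$, (\ref{eq:t2}) gives $f_{j+1}(e_j)\geq u_{j+2}>0$. Since $e_j$ is infeasible, $U_j=-f_j(e_j)$ must be positive. For $3\leq j\leq K-2$, (\ref{eq:t3}) and (\ref{eq:t4}) give
\[
f_{j+1}(e_j)\geq U_{j-1}+1-u_j,\qquad f_j(c_j)\geq U_{j-2}+1 .
\]
Proposition~\ref{prop:segment}, applied to the edge $[c_j,e_j]$, now yields
\begin{equation}
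U_j>\frac{U_{j-1}+1-u_j}{u_j}\,(U_{j-2}+1)\geq U_{j-1}(U_{j-2}+1). \label{eq:fib}
\end{equation}
In particular, $U_j$ increases for $2\leq j\leq K-2$. One of $u_3,u_5$ is at most $1/2$, and so the first inequality in (\ref{eq:fib}) gives $U_3\geq 1$ or $U_5\geq 1$. In either case $U_5\geq 1$, $U_6\geq 1$ and $U_7\geq 2$. Since $U_j\geq U_{j-1}U_{j-2}$, we have $\log_2U_j\geq\Phi_{j-6}$ for $6\leq j\leq K-2$. The result follows from $\|f_{K-2}\|_1\geq U_{K-2}$. \qed
\end{proof}

\section{Conclusion}

Inequalities that define no facet can achieve LP-consistency with far fewer rows than facets require, but the saving may be available only with doubly exponential coefficients. This happens already with two rows. For suitable layered sets, it persists when the number of rows may exceed the minimum by a large factor, and when only sequential LP-consistency in a specified order is required. The number of inequalities is therefore not, by itself, a reliable measure of the size of an LP-consistent formulation. The total size need not be exponential, however, since $n$ times as many rows always permit short coefficients.

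Three questions remain. The first is to close the logarithmic gap between Proposition~\ref{prop:caratheodory} and Corollary~\ref{cor:extremes}(b). The second is whether some set has an LP-consistent formulation with few rows, yet obeys a similar lower bound for sequential LP-consistency in every branching order. The third is the complexity of deciding whether a given set has an LP-consistent formulation with two rows. Proposition~\ref{prop:two} shows that the rows themselves can be too long to serve as a certificate, and the analogy with point configurations suggests that the problem may be hard for the existential theory of the reals.

\end{document}
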